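# Incremental Subgradient and Proximal Methods with Shuffled Order: Sharp Error Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study incremental subgradient and proximal methods that minimize a sum of $m$ convex functions on $\mathbb R^n$, with a constant stepsize $\alpha$ and one use of each component per cycle. Their classical error bound is of order $\alpha m^2c^2$, where $c$ is a Lipschitz constant. The best known bound under random reshuffling is of order $\alpha m^{3/2}c^2$. We determine the worst-case error under reshuffling, within an absolute constant, for all $m$ and $n$. It is of order $\alpha m^{6/5}c^2$ in high dimension, and of order $\alpha mc^2$ exactly when $n=O(\sqrt m)$. No other rule for ordering the cycles does better. We also show that for most fixed cyclic orders, the factor $m^2$ can be replaced by $m\sqrt n+n^2$ up to logarithms, and that no fixed order improves on $m\sqrt{\min\{m,n\}}$.

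## 1. INTRODUCTION

Our subject is the additive cost problem
$$\text{minimize}\quad F(x)=\sum_{i=1}^mF_i(x)\qquad\text{subject to}\quad x\in X,$$
where $X\subset\mathbb R^n$ is closed and convex, $F_i=f_i+h_i$, and the functions $f_i,h_i$ are convex and Lipschitz continuous with constant $c$. The methods of Bertsekas [Ber15] select an index $i_k$ at iteration $k$, and combine a proximal step on $f_{i_k}$ with a subgradient step on $h_{i_k}$. With a constant stepsize $\alpha$ they need not reach the optimal value $F^*$. We ask how the *error*
$$\liminf_{k\to\infty}F(x_k)-F^*$$
depends on the order of selection.

### 1.1 Known Error Bounds

The main results of [Ber15], which extend those of Nedić and Bertsekas [NeB01], give an error of $O(\alpha m^2c^2)$ for a cyclic order (Prop. 3.2 there), and $O(\alpha mc^2)$ for independent uniform sampling (Prop. 4.1 there). The first bound is attained by a badly chosen order. Section 2 of [Ber15] argues heuristically that reshuffling the components after every cycle should be better than uniform sampling, and leaves its analysis open.

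For smooth components this expectation has been confirmed; see Liu [Liu26]. For nondifferentiable components, Shamir [Sha16] treated one pass over a generalized linear model. The best general bounds we know are those of Koren, Livni, Mansour, and Sherman [KLM22] for averaged iterates, and of Liu and Zhou [LiZ25] for the last iterate. In our notation, and up to logarithms, their error terms are:

- $\alpha m^{3/2}c^2$ under reshuffling;
- $\alpha c^2\min\{m^{3/2}\sqrt K,\,m^2\}$ after $K$ cycles of a single random order.

The second of these returns to the classical value once $K\ge m$. The lower bounds of [KLM22] concern suffix averages in very high dimension, and do not determine the error defined above.

### 1.2 New Error Bounds

Let $\gamma=\gamma(m,n)$ be the largest scalar such that
$$1\le\gamma\le m^{1/5},\qquad \sqrt m\,\gamma^{3/2}\ln\gamma\le n.\tag{1.1}$$
Thus $\gamma$ is bounded when $\nu=n/\sqrt m$ is bounded. It then grows like $(\nu/\ln\nu)^{2/3}$, and equals $m^{1/5}$ for $n\ge\frac15m^{4/5}\ln m$. The following table gives our results in units of $\alpha c^2$.

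| Order | Earlier bound | Upper bound here | Lower bound here |
|---|---|---|---|
| Cyclic, shuffled once | $m^2$ | $m\sqrt n+n^2$, up to logarithms | $m\sqrt{\min\{m,n\}}$, for every cyclic order |
| Reshuffled in each cycle | $m^{3/2}$ | $\gamma m\le m^{6/5}$ | $\gamma m$, for every sequence of permutations |

The logarithms in the first row involve the number of cycles or the diameter of $X$; see Prop. 3.2.

Several ingredients come from earlier work. Carmon, Livni, and Yehudayoff [CLY23] analyzed empirical risk minimization by splitting each component into a linear and a nonnegative part, and we use the same splitting. Our stability estimates are versions of those in [BFG20], [JNN19], and [KLM22]. Our examples use a function of Feldman [Fel16], together with the ideas of steering the iterate by the choice of subgradients and of storing the history in the iterate ([KLM22], [SSK24], [Liv24], [VKL25]). The added difficulty here is to keep the cost high at all iterations and against all orders.

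Section 2 collects the basic estimates. Sections 3 and 4 treat the cyclic and the reshuffled order, and Section 5 gives the lower bounds.

## 2. THE METHODS AND SOME BASIC ESTIMATES

A prime denotes transposition, $P_X$ is the projection on $X$, and $\tilde\nabla h(x)$ is a subgradient of $h$ at $x$. The set of optimal solutions is $X^*$. The letters $C$ and $\kappa$ denote positive absolute constants, which may change from line to line.

We treat all three methods of [Ber15]. The first is
$$z_k=\arg\min_{x\in X}\Big\{f_{i_k}(x)+\tfrac1{2\alpha}\|x-x_k\|^2\Big\},\qquad x_{k+1}=P_X\big(z_k-\alpha\tilde\nabla h_{i_k}(z_k)\big).$$
The second is the same with the minimization taken over $\mathbb R^n$. The third is
$$z_k=x_k-\alpha\tilde\nabla h_{i_k}(x_k),\qquad x_{k+1}=\arg\min_{x\in X}\Big\{f_{i_k}(x)+\tfrac1{2\alpha}\|x-z_k\|^2\Big\}.$$
Iterations $\ell m,\ldots,\ell m+m-1$ form a *cycle*, in which every index is used once. The order is *cyclic* if all cycles use the same permutation.

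**Assumption 2.1:** The functions $f_i,h_i$ are convex and Lipschitz continuous over $\mathbb R^n$ with constant $c$. Moreover $x_0\in X$ and $F^*>-\infty$.

This assumption is in force throughout. The Lipschitz condition is one of the sufficient conditions that [Ber15] gives for its own assumptions.

By measuring $x$ in units of $2\alpha c$ and cost in units of $4\alpha c^2$, we may take $\alpha=1$ and $c=1/2$, so that each $F_i$ is 1-Lipschitz. *We use these units in Sections 2–4, except where $\alpha$ and $c$ are shown.*

We recall Prop. 2.1 of [Ber15]. If $f$ is real-valued and convex, and $z$ minimizes $f(\cdot)+\frac12\|\cdot-x\|^2$ over a closed convex set $Z$, then $z=P_Z(x-g)$ for some $g\in\partial f(z)$, and
$$\|z-y\|^2\le\|x-y\|^2-2\big(f(z)-f(y)\big)-\|z-x\|^2,\qquad\forall\,y\in Z.\tag{2.1}$$

Let $Y\subset X$ be a compact convex set that contains the iterates under consideration, and define
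$$T_i(y)=\arg\min_{x\in Y}\big\{F_i(x)+\tfrac12\|x-y\|^2\big\}.$$
These proximal maps are nonexpansive, and $\|T_i(y)-y\|\le1$ for $y\in Y$. They are used only in the analysis.

**Proposition 2.1:** For each of the three methods, $\|x_{k+1}-x_k\|\le1$, and
$$\|x_{k+1}-y\|^2\le\|x_k-y\|^2-2\big(F_{i_k}(x_k)-F_{i_k}(y)\big)+2,\qquad\forall\,y\in X,\tag{2.2}$$
$$\|x_{k+1}-T_{i_k}(y)\|^2\le\|x_k-y\|^2+5,\qquad\forall\,y\in Y.\tag{2.3}$$

**Proof:** Write $i=i_k$. The first claim holds because both subgradients have norm at most $1/2$ and $P_X$ is nonexpansive. Equation (2.1) and the subgradient inequality give
$$\|x_{k+1}-y\|^2\le\|x_k-y\|^2-2\big(f_i(u)+h_i(v)-F_i(y)\big)+\tfrac14,$$
where $u=v=z_k$ for the first two methods, and $(u,v)=(x_{k+1},x_k)$ for the third. In each case $\|u-x_k\|+\|v-x_k\|\le1$, and Eq. (2.2) follows.

Next apply Eq. (2.1) to $y^+=T_i(y)$ with comparison point $x_{k+1}$, and use Eq. (2.2). This bounds $\|x_{k+1}-y^+\|^2-\|x_k-y\|^2$ by
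$$2+2\big(F_i(x_{k+1})-F_i(x_k)\big)+\Big[2\big(F_i(y)-F_i(y^+)\big)-\|y^+-y\|^2\Big]\le2+2+1.$$
**Q.E.D.**

Let $x^\circ$ minimize $F$ over $Y$. There are $g_i\in\partial F_i(x^\circ)$ whose average $\bar g$ satisfies $\bar g'(x-x^\circ)\ge0$ on $Y$. Put
$$\xi_i=g_i-\bar g,\qquad B_i(x)=F_i(x)-F_i(x^\circ)-\xi_i'(x-x^\circ).$$
Then $\sum_i\xi_i=0$ and $\|\xi_i\|\le2$. Each $B_i$ is convex, 3-Lipschitz, and *nonnegative on $Y$*. We write $B_S$ and $\xi_S$ for averages over an index set $S$, and
$$B(x)=\big(F(x)-F(x^\circ)\big)/m$$
for the average of all the $B_i$. Adding Eq. (2.2) over a cycle, we obtain for all $y\in X$,
$$\|x_m-y\|^2\le\|x_0-y\|^2+2\big(F(y)-F(x^\circ)\big)-2\sum_{k=0}^{m-1}\big(B_{i_k}(x_k)+\xi_{i_k}'x_k\big)+2m.\tag{2.4}$$

Let $R_k=\{i_k,\ldots,i_{m-1}\}$ be the set of indices not used before iteration $k$. We will need three standard facts about a uniformly random permutation and a uniformly random index set $S$ of size $s$.

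**(P1)** For any scalars $a_i$, we have $E\{\exp\sum_{i\in S}a_i\}\le\big(\frac1m\sum_ie^{a_i}\big)^s$ ([Hoe63], Theorem 4).

**(P2)** $E\{\|\xi_S\|^2\}\le4/s$. Indeed, $\sum_i\xi_i=0$ makes the expected cross terms nonpositive.

**(P3)** Suppose that a transposition changes a function of the permutation by at most $b$ in norm. Then revealing one more entry changes its conditional expectation by at most $b$, since any two values of that entry can be coupled by a transposition. If the function depends on only $s$ entries, its variance is therefore at most $sb^2$. If it is also scalar, it exceeds its mean by $t$ with probability at most $e^{-t^2/(2sb^2)}$ [Azu67].

## 3. CONVERGENCE WITH A CYCLIC ORDER

Our key estimate for the cyclic order holds simultaneously for all starting points and all choices of subgradients. It can therefore be applied in every cycle, even though the iterates by then depend on the whole permutation. For $\rho\ge1$ and $\delta\in(0,1)$, let
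$$\lambda=\ln(4m/\delta),\qquad L=n\ln(3\rho)+\lambda.$$

**Proposition 3.1:** Let $Y$ lie in a ball of radius $\rho$. For all but a fraction $\delta$ of the $m!$ orders, every cycle $x_0,\ldots,x_m$ that stays in $Y$ satisfies, for all $y\in X$,
$$\|x_m-y\|^2\le\|x_0-y\|^2+2\big(F(y)-F^*\big)-\frac1{100m}\sum_{k=0}^{m-1}\big(F(x_k)-F^*\big)+C\lambda^5\big(m\sqrt L+L^2\big).$$

**Proof:** *Step 1: The good orders.* Let $G\subset Y$ be a 1-net with at most $(3\rho)^n$ points, and let $\hat x$ denote a point of $G$ nearest to $x$. Let $p_S(x,a)$ be the fraction of indices $i\in S$ with $B_i(x)\ge a$. We omit $S$ when it contains all the indices. An *interval* is a set of consecutive integers in $\{0,\ldots,m-1\}$.

We claim that with probability at least $1-\delta$, a random order satisfies the following for all intervals $I$, all $z\in G$, all $k<m$, and all integers $1\le a\le25m$:
$$\Big\|\sum_{j\in I}\xi_{i_j}\Big\|\le C\sqrt{\lambda|I|},\tag{3.1}$$
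$$\sum_{j\in I}\min\{B_{i_j}(z),a\}\le2|I|B(z)+CaL,\tag{3.2}$$
$$p_{R_k}(z,a)\ge\tfrac12p(z,a)-\frac{CL}{m-k},\tag{3.3}$$
$$\#\{j\in I\mid B_{i_j}(y_j)\ge a\}\ge\tfrac12\sum_{j\in I}p_{R_j}(y_j,a)-CL.\tag{3.4}$$
In Eq. (3.4), $y_j$ equals $z$ at the first element of $I$, and $y_{j+1}=T_{i_j}(y_j)$.

Equation (3.1) follows from (P2), (P3), and a union bound over at most $m^2$ intervals. For the others, note that a random variable $W\in[0,1]$ satisfies
$$E\{e^W\}\le e^{2E\{W\}},\qquad E\{e^{-W}\}\le e^{-E\{W\}/2}.$$
For Eqs. (3.2) and (3.3), we use these bounds with (P1), taking for $W$ the values $\min\{B_i(z),a\}/a$ and the indicator of $B_i(z)\ge a$, respectively. For Eq. (3.4), we use the second bound conditionally at each $j$: given the earlier indices, $y_j$ is fixed and $i_j$ is uniform over $R_j$. By Markov's inequality, each instance fails with probability at most $e^{-CL}$. There are at most $75m^3|G|$ instances, so the claim follows.

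We now fix such an order and any cycle in $Y$. Let $D_I$ be the diameter of $\{x_k\mid k\in I\}$, let $D\le m$ be its value for the whole cycle, and put $\mathcal B=\sum_{k<m}B(x_k)$.

*Step 2: The nonnegative terms.* For integers $a\ge1$, define
$$N_a=\#\{k<m\mid B_{i_k}(x_k)\ge a\},\qquad M_a=\sum_{k<m}p(x_k,25a).$$
If $a>D$, an index $i$ with $B_i(x_k)\ge25a$ has $B_i\ge a$ at every iterate. Hence $mp(x_k,25a)\le N_a$ for all $k$, so $M_a\le N_a$.

If $a\le D$, divide the cycle into $\lceil m/a^2\rceil$ intervals of length at most $a^2$. On an interval that begins at $s$, generate $y_k$ from $y_s=\hat x_s$. Equation (2.3) gives $\|x_k-y_k\|\le3a$. Thus $B_{i_k}(y_k)\ge10a$ implies $B_{i_k}(x_k)\ge a$. Also, by Eq. (3.3),
$$p_{R_k}(y_k,10a)\ge p_{R_k}(\hat x_k,22a)\ge\tfrac12p(x_k,25a)-\frac{CL}{m-k}.$$
Using Eq. (3.4) with threshold $10a$ on each interval, we obtain
$$\tfrac14M_a-N_a\le CL\big(\lambda+m/a^2\big).$$
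The left side is also at most $m$. We add over $a$, noting that
$$\sum_aN_a\le\sum_kB_{i_k}(x_k),\qquad \sum_aM_a\ge\frac{\mathcal B}{25}-m,\qquad \sum_a\min\{1,L/a^2\}\le C\sqrt L.$$
The result is
$$\sum_{k<m}B_{i_k}(x_k)\ge\frac{\mathcal B}{100}-C\big(m\sqrt L+\lambda LD\big).\tag{3.5}$$

*Step 3: The linear terms.* Call an interval *dyadic* if it has the form $\{u2^j,\ldots,(u+1)2^j-1\}$. There are at most $2\lambda$ dyadic lengths. Put
$$\omega_k=\sum_{J\ni k,\ J\text{ dyadic}}D_J\sqrt{\lambda/|J|},\qquad \Lambda(I)=\sum_{k\in I}\xi_{i_k}'(x_k-x_{\min I}).$$
For dyadic $J$, Eq. (3.1) shows that $\Lambda(J)$ differs from the sum of its values on the two halves of $J$ by at most $C\sqrt{\lambda|J|}\,D_J$. Since $\Lambda$ vanishes on singletons, induction gives $|\Lambda(J)|\le C\sum_{k\in J}\omega_k$.

Every interval is a disjoint union of dyadic intervals, with at most two of each length. Another use of Eq. (3.1) therefore yields
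$$|\Lambda(I)|\le C\Big(\sum_{k\in I}\omega_k+\sqrt{\lambda|I|}\,D_I\Big).\tag{3.6}$$

*Step 4: The diameters.* Let $I$ begin at $s$, and let $t\in I$ with $t>s$. Adding Eq. (2.2) with $y=x_s$ gives
$$\|x_t-x_s\|^2\le2\sum_{k=s}^{t-1}\big(B_{i_k}(x_s)-B_{i_k}(x_k)\big)-2\Lambda(\{s,\ldots,t-1\})+2|I|.$$
With $a=\lfloor3D_I\rfloor+1$, each term of the sum is at most $\min\{B_{i_k}(\hat x_s),a\}+3$. Hence Eqs. (3.2) and (3.6) imply
$$D_I^2\le C\Big(|I|\big(B(x_s)+1\big)+(D_I+1)L+\sum_{k\in I}\omega_k+\sqrt{\lambda|I|}\,D_I\Big).$$
Solving this quadratic inequality, we find
$$D_I^2\le C\Big(|I|B(x_s)+L^2+\sum_{k\in I}(\omega_k+\lambda)\Big).\tag{3.7}$$

We next remove the special role of $x_s$. Let $V(I)=\sum_{k\in I}\big(B(x_k)+\omega_k+\lambda\big)$. Cut $I$ into consecutive pieces of lengths $1,2,4,\ldots$, the last possibly shorter. In each piece but the last, choose the element $u$ that minimizes $B(x_u)$, and form the interval from $u$ to the end of the next piece. Its length times $B(x_u)$ is at most $3V(I)$.

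If $|I|>1$, these intervals cover $I$, consecutive ones intersect, and there are at most $2\lambda$ of them. Applying Eq. (3.7) to each, and recalling that $D_I\le|I|$, we obtain
$$D_I\le C\lambda\Big(\sqrt{V(I)}+\min\{L,|I|\}\Big).\tag{3.8}$$

*Step 5: Conclusion.* Put $\Omega=\sum_k\omega_k$ and $V=\mathcal B+\Omega+\lambda m$. We use Eq. (3.8), the bound $\min\{L,|J|\}\le\sqrt{L|J|}$, and the Cauchy–Schwarz inequality for each dyadic length:
$$\Omega=\sum_{J\text{ dyadic}}\sqrt{\lambda|J|}\,D_J\le C\lambda^{5/2}\big(\sqrt{mV}+m\sqrt L\big)\le \frac V2+C\lambda^5m\sqrt L.$$
It follows that $V\le2\mathcal B+C\lambda^5m\sqrt L$.

Since $\sum_i\xi_i=0$, the value of $\Lambda$ on the whole cycle is $\sum_k\xi_{i_k}'x_k$. Equations (3.5), (3.6), and (3.8), with the first bound on $\Omega$, now give
$$\begin{aligned}\sum_{k<m}\big(B_{i_k}(x_k)+\xi_{i_k}'x_k\big)&\ge\frac{\mathcal B}{100}-C\lambda^{5/2}\Big((\sqrt m+L)\sqrt V+m\sqrt L+L^2\Big)\\&\ge\frac{\mathcal B}{100}-\frac V{400}-C\lambda^5\big(m\sqrt L+L^2\big)\\&\ge\frac{\mathcal B}{200}-C\lambda^5\big(m\sqrt L+L^2\big).\end{aligned}$$
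Substitute this in Eq. (2.4), and use $F(x^\circ)\ge F^*$. **Q.E.D.**

Adding the estimate over cycles gives the counterpart of Props. 3.2 and 3.3 of [Ber15].

**Proposition 3.2:** Let the order be cyclic.

(a) Assume that $X^*$ is nonempty, fix $x_0$ and $K\ge1$, and let $\rho=mK$. For all but a fraction $\delta$ of the orders, and every choice of subgradients,
$$\frac1{mK}\sum_{k<mK}F(x_k)\le F^*+\frac{100\,\mathrm{dist}(x_0;X^*)^2}{\alpha K}+C\lambda^5\alpha c^2\big(m\sqrt L+L^2\big).$$

(b) Assume that $X$ is bounded, and let $\rho=1+\mathrm{diam}(X)/(2\alpha c)$. For all but a fraction $\delta$ of the orders, the preceding bound holds for all $x_0$ and $K$ at once. In particular,
$$\liminf_{k\to\infty}F(x_k)\le F^*+C\lambda^5\alpha c^2\big(m\sqrt L+L^2\big).$$

**Proof:** In normalized units, take $Y=\{x\in X\mid\|x-x_0\|\le mK\}$ for (a), and $Y=X$ for (b). Add the inequality of Prop. 3.1 over $K$ cycles, with $y$ the point of $X^*$ nearest to $x_0$, and restore the units. **Q.E.D.**

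For $n\le m^{2/3}$, the number of iterations needed for a small accuracy $\epsilon$ is thus of order $m^2\sqrt n\,c^2/\epsilon^2$ up to logarithms, in place of the $m^3c^2/\epsilon^2$ of [Ber15].

## 4. CONVERGENCE WITH A RESHUFFLED ORDER

In this section we also assume the following.

**Assumption 4.1:** The permutations of the different cycles are independent and uniformly distributed. The subgradient chosen at iteration $k$ is determined by $i_0,\ldots,i_k$.

The index $i_k$ is a biased sample, because $x_k$ depends on the set $S$ of indices already used. The next proposition controls this bias. Its proof is a chaining refinement of the concentration argument in [CLY23].

**Proposition 4.1:** Let $S$ be a uniformly random index set of size $s\ge1$. Let $x$ be a random vector in $Y$, possibly dependent on $S$, with mean $\bar x$ and $E\{\|x-\bar x\|^2\}\le\sigma^2$, where $\sigma>0$. Then for all $\theta>0$,
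$$E\{B_S(x)-B(x)\}\le\theta e^\theta E\{B(x)\}+\frac{Cn\sigma}{\theta s}.$$

**Proof:** Put $Z=B_S-B$. Fix $u,v\in Y$, a positive $d\ge\|u-v\|$, and $t\in(0,\theta]$. The scalars $a_i=t\big(B_i(u)-B_i(v)\big)/(3d)$ satisfy $|a_i|\le t$. Since $B_i\ge0$, they also satisfy $a_i^2\le t^2\big(B_i(u)+B_i(v)\big)/(3d)$. From (P1) and $e^{a_i}\le1+a_i+e^\theta a_i^2$, we obtain $E\{e^W\}\le1$, where
$$W=\frac{ts}{3d}\Big(Z(u)-Z(v)-te^\theta\big(B(u)+B(v)\big)\Big).\tag{4.1}$$

The cubes of level $j\ge0$ are the sets
$$\bar x+2^{-j}\sigma n^{-1/2}\big(z+[0,1)^n\big),\qquad z\in\mathbb Z^n,$$
that meet $Y$. They have diameter $2^{-j}\sigma$. For a cube $Q$ of level $j$, let $u_Q$ minimize $B$ over $\mathrm{cl}(Q)\cap Y$. Let $v_Q$ be the corresponding point of the parent cube, or $\bar x$ if $j=0$. Define $W_Q$ by Eq. (4.1) with these two points and
$$d=d_Q=\max\{\|u_Q-v_Q\|,\,2^{-j}\sigma\},\qquad t=t_j=\theta\,2^{-j/2}/8.$$

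Let $\ell_Q=\|z\|_1+(j+1)n$, where $z$ is the index of the level 0 cube that contains $Q$. Since $\sum_{z\in\mathbb Z}e^{-|z|}<e$, the sum of $e^{-\ell_Q}$ over each level is at most 1. Let $U_j$ be the maximum of $(W_Q-\ell_Q)^+$ over level $j$. A union bound gives $P(U_j>b)\le e^{-b}$, so $E\{U_j^2\}\le2$.

Now let $Q_j$ be the cube of level $j$ that contains $x$, and put $r=\|x-\bar x\|/\sigma$. Then
$$d_{Q_j}\le2^{-j}\sigma(r+2),\qquad\ell_{Q_j}\le n(r+j+2),\qquad B(u_{Q_j})\le B(x),$$
and $u_{Q_j}\to x$. Telescoping along these points, we find
$$Z(x)-Z(\bar x)\le\sum_{j\ge0}\Big[t_je^\theta\big(B(u_{Q_j})+B(v_{Q_j})\big)+\frac{24\,\sigma(r+2)}{2^{j/2}\theta s}\big(n(r+j+2)+U_j\big)\Big].$$
Take expectations. We have $E\{Z(\bar x)\}=0$, $E\{r^2\}\le1$, and $2\sum_jt_j\le\theta$, while $B(\bar x)\le E\{B(x)\}$ by convexity. The result follows by the Cauchy–Schwarz inequality. **Q.E.D.**

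We can now prove the key estimate for reshuffling. The bias is small during the first
$$\tau=\lceil m/(8\gamma)\rceil$$
iterations of a cycle. In the later iterations we discard the terms $B_{i_k}(x_k)$, which is permitted because they are nonnegative.

**Proposition 4.2:** For all $y\in X$,
$$E\{\|x_m-y\|^2\}\le\|x_0-y\|^2+2\big(F(y)-F^*\big)-\frac1m\sum_{k<\tau}E\{F(x_k)-F^*\}+Cm.$$

**Proof:** Take $Y=\{x\in X\mid\|x-x_0\|\le m\}$. Let $y_0=x_0$ and $y_{k+1}=T_{i_k}(y_k)$. A transposition alters at most two of these nonexpansive maps, and each alteration adds at most 2 to the distance between the trajectories. By (P3), $y_k$ has variance at most $16k$. Equation (2.3) gives $\|x_k-y_k\|^2\le5k$. Hence, with $\bar x_k=E\{x_k\}$,
$$E\{\|x_k-\bar x_k\|^2\}\le49k.\tag{4.2}$$

Given the past, $i_k$ is uniform over $R_k$. Therefore (P2) and Eq. (4.2) yield
$$\sum_{k<m}E\{\xi_{i_k}'x_k\}=\sum_{k<m}E\{\xi_{R_k}'(x_k-\bar x_k)\}\ge-14\sum_{k<m}\sqrt{\frac k{m-k}}\ge-28m.\tag{4.3}$$

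We claim that
$$E\{B_{i_k}(x_k)\}\ge\tfrac12E\{B(x_k)\}-C\gamma,\qquad\forall\,k<\tau.\tag{4.4}$$
This is clear for $k=0$. For $1\le k<\tau$ and $S=\{i_0,\ldots,i_{k-1}\}$, we have
$$E\{B_{i_k}(x_k)\}=E\{B_{R_k}(x_k)\}=E\{B(x_k)\}-\Delta_k,$$
where
$$\Delta_k=\frac k{m-k}E\{B_S(x_k)-B(x_k)\}.$$
Note that $k\le m/(8\gamma)$ and $k/(m-k)\le1/(7\gamma)$. By Eq. (1.1), there are two cases.

(1) $\gamma=m^{1/5}$. The function $B_S-B$ is 6-Lipschitz and has mean zero at $\bar x_k$. So Eq. (4.2) gives
$$\Delta_k\le\frac{42\sqrt k}{7\gamma}\le6\sqrt m\,\gamma^{-3/2}=6\gamma.$$

(2) $n=\sqrt m\,\gamma^{3/2}\ln\gamma$. Apply Prop. 4.1 with $\sigma=7\sqrt k$ and $\theta=1+\frac12\ln\gamma\le\sqrt\gamma$. Then $\theta e^\theta\le e\gamma$, so
$$\Delta_k\le\frac e7E\{B(x_k)\}+\frac{Cn}{\theta\sqrt{m\gamma}}\le\tfrac12E\{B(x_k)\}+C\gamma.$$

This proves Eq. (4.4). Now take expectations in Eq. (2.4). Use Eq. (4.3) for the linear terms, Eq. (4.4) for $k<\tau$, and $B_{i_k}(x_k)\ge0$ for $k\ge\tau$. Since $\tau\gamma\le2m$, $\tau\le m$, and $F(x^\circ)\ge F^*$, the result follows. **Q.E.D.**

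The following is our main upper bound.

**Proposition 4.3:** Let $\gamma\le m^{1/5}$ be given by Eq. (1.1).

(a) With probability 1,
$$\liminf_{k\to\infty}F(x_k)\le F^*+C\gamma\,\alpha mc^2.$$

(b) Assume that $X^*$ is nonempty. Let $\tilde x_K$ be the average of the first $\tau$ iterates of each of the first $K$ cycles. Then
$$E\{F(\tilde x_K)\}\le F^*+\frac{8\gamma\,\mathrm{dist}(x_0;X^*)^2}{\alpha K}+C\gamma\,\alpha mc^2.$$

**Proof:** Let $A_K$ be the average of $F(x_{\ell m+k})-F^*$ over $\ell<K$ and $k<\tau$. We apply Prop. 4.2 conditionally in each cycle and add. Since $m/\tau\le8\gamma$, we obtain in normalized units
$$E\{A_K\}\le8\gamma\Big(\|x_0-y\|^2/K+2\big(F(y)-F^*\big)+Cm\Big).$$
Part (b) follows by convexity.

For (a), let $Z=\liminf_kF(x_k)-F^*$, so that $0\le Z\le\liminf_KA_K$. Using Fatou's lemma and then letting $F(y)\to F^*$, we get $E\{Z\}\le C\gamma m$. This bound does not depend on the starting point. It therefore holds also for the conditional expectation of $Z$ given the first $\ell$ cycles. By the martingale convergence theorem, these conditional expectations converge to $Z$ with probability 1. **Q.E.D.**

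With a tuned stepsize, part (b) gives a small accuracy $\epsilon$ in order $\gamma^2m^2c^2/\epsilon^2$ iterations. The factor $\gamma^2m^2$ is at most $m^{12/5}$ in every dimension, compared with $m^{5/2}$ in [KLM22] and [LiZ25].

## 5. SOME WORST-CASE EXAMPLES

In this section $X=\mathbb R^n$ and $f_i=0$, so all three methods reduce to the incremental subgradient method. We take $\alpha=1$ and allow any absolute Lipschitz constant. A change of units then gives arbitrary $\alpha$ and $c$.

### 5.1 A Register That Stores a Set of Indices

We construct a block of variables that can be moved to a point where the components in a chosen set are expensive. Fix an integer $r\ge2$ and a nonempty family $\mathcal A$ of index sets, and let $q=\lceil64\ln|\mathcal A|\rceil+1$.

There are unit vectors $p_A\in\mathbb R^q$, $A\in\mathcal A$, whose pairwise inner products are at most $1/4$. Indeed, for normalized random sign vectors, a given pair violates this bound with probability at most $e^{-q/32}\le|\mathcal A|^{-2}$.

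Let $b_0,b_1,b_2\in\mathbb R^2$ have norm 2 and sum zero. Let
$$H(u)=\max_{\|a\|\le2}\big\{a'u-\tfrac12\|a\|^2\big\},$$
so that $H(u)=\frac12\|u\|^2$ for $\|u\|\le2$. A *register* has variables $(s,u,v)\in\mathbb R^2\times\mathbb R^q\times\mathbb R^q$. Writing $w=v/r$, it contributes $\phi+\psi_i$ to $h_i$, where
$$\phi(s,u,v)=\max\big\{b_0's+\|u\|,\ \ b_1's+H(u-w),\ \ b_2's+H(u)\big\},$$
$$\psi_i(v)=\max\Big\{0,\ \max_{A\in\mathcal A,\ i\in A}\big(p_A'v-r/2\big)\Big\}.$$
Both functions are convex and nonnegative, and vanish at the origin. Their sum is 4-Lipschitz. With subscripts modulo 3, let $s^j=(b_j-b_{j+2})/3$. The register starts at $(s^0,0,0)$.

**Proposition 5.1:** At any iteration $k_0$ we can begin to *load* any set $A\in\mathcal A$, by a choice of subgradients that does not use future indices, with the following effect. Let $k_0+20r^2\le k_1\le k$, and suppose that:

(1) No other load begins in iterations $k_0+1,\ldots,k-1$.

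(2) Iterations $k_0,\ldots,k_1-1$ use no index of $A$.

(3) At most $r/8$ of the iterations $k_1,\ldots,k-1$ use an index that belongs to some member of $\mathcal A$.

Then $\sum_i\psi_i(v_k)\ge|A|r/4$.

**Proof:** We have $b_j's^j=2$, $b_{j+1}'s^j=0$, $b_{j+2}'s^j=-2$, and $s^j-b_j=s^{j+1}$. As long as $\|u\|,\|w\|\le1$, the piece of $\phi$ that contains $b_j$ attains the maximum at $s=s^j$. We may therefore use the three pieces in turn, in *rounds* of three iterations:

- The first starts at $u=0$ and sets $u=a$. The *control* $a$ is any vector of our choice with $\|a\|\le1$.
- The second replaces $u$ by $w$, and $w$ by $(1-r^{-2})w+r^{-2}a$.
- The third resets $u$ to 0.

When $\psi_{i_k}(v)=0$ we use its zero subgradient. Otherwise we say that a *hit* occurs. A hit subtracts $p/r$ from $w$, for a unit vector $p$ with $p'w>1/2$. For $\beta\in\{1,1-r^{-2}\}$, we then have
$$\|\beta w-p/r\|^2\le\beta^2\|w\|^2-\beta/r+1/r^2\le\beta^2\|w\|^2.$$
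Thus, with or without hits, $\|u\|$ and $\|w\|$ remain at most 1. Moreover, a round with control 0 multiplies $\|w\|$ by at most $1-r^{-2}$.

To load $A$, we wait for the next round and use control 0 for $3r^2$ rounds. This leads to a point $\bar w$ with $\|\bar w\|\le e^{-3}<1/16$. From then on we use control $p_A$.

Until the next hit, $w=\mu\bar w+(1-\mu)p_A$ for some $\mu\in[0,1]$. At such a point $p_{\bar A}'w\le1/4$ for all $\bar A\ne A$, so only an index of $A$ can cause a hit. By (2), none occurs before iteration $k_1$. After $3r^2$ further rounds $\mu\le1/16$, and the total time is at most $18r^2+2\le20r^2$. Hence $p_A'w_{k_1}\ge7/8$.

Afterwards, averaging with $p_A$ does not decrease $p_A'w$, and each hit decreases it by at most $1/r$. By (3), $p_A'w_k\ge3/4$. So $\psi_i(v_k)\ge r/4$ for all $i\in A$. **Q.E.D.**

### 5.2 Lower Bounds for All Orders

**Proposition 5.2:** For all $m,n,\alpha,c$, there are two problems satisfying Assumption 2.1 with $X^*$ nonempty, each with a starting point and a fixed selection $(i,x)\mapsto\tilde\nabla h_i(x)$, such that:

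(a) In the first problem, for every sequence of permutations,
$$F(x_k)\ge F^*+\kappa\gamma\,\alpha mc^2,\qquad\forall\,k\ge0.$$

(b) In the second problem, for every cyclic order,
$$F(x_k)\ge F^*+\kappa\sqrt{\min\{m,n\}}\;\alpha mc^2,\qquad\forall\,k\ge2m.$$

**Proof:** If $h_i(x)=|x^1|$ for all $i$ and $x_0^1=1/2$, then $F(x_k)-F^*=m/2$ for all $k$. We may therefore assume that $\gamma$ in (a), and $\min\{m,n\}$ in (b), exceed a large absolute constant.

Each problem will consist of at most four blocks with separate variables. Hence $F-F^*$ is at least the excess of any one block over its own minimum.

One block records the history. It has a scalar variable $t$ with $t_0=0$, and contributes $\big(mH(t)-it\big)/(m+1)$ to $h_i$. The sum of these terms attains its minimum, and
$$t_{k+1}=(t_k+i_k)/(m+1).$$
So the digits of $t_k$ in base $m+1$ are $i_{k-1},\ldots,i_0$. Consequently, any choice of subgradients determined by $i_0,\ldots,i_k$ is a fixed function of $(i_k,x_k)$.

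(a) Call $k$ modulo $m$ the *position* of $k$. One register will cover the later positions of a cycle. A second register and a counter will cover the early ones.

*Later positions.* The first register has parameter $r_1$ and sets of size $d_1$, where
$$r_1=\big\lfloor\sqrt{m/\gamma}\big\rfloor,\qquad d_1=\big\lfloor\sqrt m\,\gamma^{3/2}/600\big\rfloor.$$
Since $\gamma\le m^{1/5}$, we have $d_1\le m/(4\gamma)\le r_1^2$. Let $\mathcal A_1$ consist of the index sets of size $d_1$ that span at most $8\gamma d_1$ consecutive integers. Then
$$|\mathcal A_1|\le m(8e\gamma)^{d_1}\le m\gamma^{2d_1}.$$

Every set of $r_1^2$ indices contains a member of $\mathcal A_1$. To see this, sort the set and form $\lfloor r_1^2/d_1\rfloor\ge m/(8\gamma d_1)$ consecutive groups of size $d_1$. Their spans are disjoint, so one of them is short enough.

At position $r_1^2$ of each cycle, load a member of $\mathcal A_1$ whose indices have all been used in that cycle. At every position from $21r_1^2$ on, Prop. 5.1 with $k_1=k$ gives
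$$F(x_k)-F^*\ge d_1r_1/4\ge\kappa\gamma m.$$

*Early positions.* Put
$$r_2=\lfloor\sqrt m/20\rfloor,\qquad d_2=\lfloor\gamma r_2/700\rfloor\le m/2,$$
and call the indices $1,\ldots,d_2$ *special*. The second register has parameter $r_2$, and its family consists of all sets of special indices. At position $m-20r_2^2$ of each cycle, load the set of special indices used so far in that cycle.

The counter is a scalar $\zeta$ with $\zeta_0=r_2$. It contributes $(2d_2/m)\max\{\zeta,0\}$ to every $h_i$, and also $-\zeta$ if $i$ is special. These terms add up to $d_2|\zeta|$. We use the zero subgradient of the maximum at $\zeta=0$, so $\zeta_k\ge-1$ always. Over $\ell$ iterations of which $j$ use special indices, $\zeta$ changes by at least $j-2d_2\ell/m$.

Let $k$ have position less than $21r_1^2\le21m/\gamma\le m/20$. For the elapsed part of the current cycle, $2d_2\ell/m\le0.06r_2$. At least one of the following cases occurs.

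(1) The current cycle is the first. Then $\zeta_k\ge0.94r_2$.

(2) More than $r_2/8$ special indices have been used in the current cycle. Then $\zeta_k\ge0.065r_2-1$.

(3) More than $d_2/2$ special indices were used in the last $20r_2^2\le m/20$ iterations of the preceding cycle. Then $\zeta_k\ge d_2/2-d_2/5-1$.

(4) None of the above holds. Then the set loaded in the preceding cycle has size at least $d_2/2$. Proposition 5.1, with $k_1$ the start of the current cycle, gives $F(x_k)-F^*\ge d_2r_2/8$.

In the first three cases $\zeta_k\ge r_2/20$, because $\gamma$ and $m\ge\gamma^5$ are large. So in all cases
$$F(x_k)-F^*\ge d_2r_2/20\ge\kappa\gamma m.$$

*Dimension.* The number of variables is at most $256\,d_1\ln\gamma+C\gamma\sqrt m$. For large $\gamma$ this is at most $\sqrt m\,\gamma^{3/2}\ln\gamma\le n$. Any remaining coordinates are left unused.

(b) Let $r=\lfloor\sqrt{\min\{m,n\}}/200\rfloor$ and $\ell=40r^2$. Divide the indices into $2\ell$ groups, each of size at least $m/(4\ell)$. Let $\mathcal A$ consist of all unions of $\ell$ groups. Then $|\mathcal A|\le4^\ell$, each member has size at least $m/4$, and any $\ell$ indices are disjoint from some member. Two registers with these parameters, together with $t$, need at most $356\ell+13\le n$ variables.

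After the first cycle, the history determines all future indices. At the iterations $k_0=m,\ m+\ell/2,\ m+\ell,\ldots$, load a set disjoint from $\{i_{k_0},\ldots,i_{k_0+\ell-1}\}$, alternating between the two registers. By Prop. 5.1,
$$F(x_k)-F^*\ge mr/16,\qquad k_0+\ell/2\le k\le k_0+\ell.$$
These ranges cover all $k\ge m+\ell/2$. **Q.E.D.**

Part (a) shows that Prop. 4.3(a) is sharp for all $m$ and $n$. It also applies to rules that construct each permutation adaptively.

In both problems, the iterates and a minimizer lie in a ball of radius $C\alpha c\sqrt m$, which may be taken as $X$. Hence Prop. 3.2(b) is sharp up to logarithms for $n\le m^{2/3}$.

## 6. CONCLUSIONS

With a constant stepsize, the worst-case error of random reshuffling is of exact order $\gamma\alpha mc^2$, and this is the least possible among rules that use each component once per cycle. For nondifferentiable problems, this settles the worst-case form of the comparison raised in [Ber15]. As $m$ grows, reshuffling matches uniform sampling if and only if $n=O(\sqrt m)$, and it never loses more than a factor of order $m^{1/5}$.

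A typical fixed order loses a factor of about $\sqrt n$ when $n\le m^{2/3}$, in place of the classical factor $m$. We have not determined the error of a typical fixed order for larger $n$, nor which logarithms in Prop. 3.2 are necessary. Our absolute constants are not optimized, and our lower bounds concern constant stepsizes only.
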